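# Expansive predictors for dynamic imaging: optimal regret of online primal-dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive online primal-dual methods reconstruct a moving image while its data is arriving. Their known regret estimates concern a relaxed objective, and become explicit only if the predictor expands distances by no more than strong convexity can absorb. For Lipschitz regularisers such as total variation, we remove both restrictions. Firstly, by propagating an operator-valued step length along with the iterates, we bound the dynamic regret of the original objective for arbitrary affine predictors and any number of steps per frame. We also prove a lower bound for each individual sequence of predictors. For optical flow, the bounds differ by a factor of 16. Secondly, if $t$ consecutive predictions expand distances by at most $\omega_t$, we determine the minimax regret up to absolute constants. Against exactly predicted sequences, it is sublinear if and only if $\sum_t\omega_t^{-2}=\infty$.

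## 1 Introduction

A breathing patient, a compressible flow, and a zooming camera all produce image sequences in which parts of the scene are stretched between frames. Real-time reconstruction allows only a few optimisation steps per frame, and relies on a motion model to carry their result forward. Following [19, 6], we model frame $k$ by
$$
J_k:=F_k+E_k+G_k\circ K_k \tag{1.1}
$$
on a Hilbert space $X_k$. The three functions are convex, $E_k$ is smooth, and $K_k$ is linear. Typically $G_k\circ K_k$ is a total variation regulariser. The motion model is an affine *predictor* $x\mapsto W_kx+a_{k+1}$. For optical flow, $W_kx=x\circ v^k$, and $\|W_k\|>1$ in $L^2$ as soon as any part of the image grows in area.

The iterates $x^k$ are compared to a sequence $\bar x^{1:N}$ through the *dynamic regret*
$$
\mathcal R_N(\bar x^{1:N}):=\sum_{k=1}^N\bigl(J_k(x^k)-J_k(\bar x^k)\bigr). \tag{1.2}
$$
For primal methods, Hall and Willett [9] bound this quantity in terms of the residuals $w^k:=\bar x^k-W_{k-1}\bar x^{k-1}-a_k$. Zhang, Lu, and Zhou [21] obtain the optimal dependence on $\sum_k\|w^k\|$. Both works require non-expansive predictors. A change of norm cannot arrange this when the products of the $W_k$ are unbounded. Even a power-bounded operator need not be a contraction in any equivalent Hilbert norm [8].

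Valkonen [19] introduced a predictive version of the primal-dual method of Chambolle and Pock [4]. Dizon, Jauhiainen, and Valkonen simplified it into the method POPD$_2$. Their main result [6, Theorem 2.6] has the form
$$
\mathring J_{1:N}(x^{1:N})-\sup_{\bar x^{1:N}}\mathring J_{1:N}(\bar x^{1:N})\le\sup\bigl(\text{initial distance}+c_N+e_N\bigr), \tag{1.3}
$$
with the suprema over a set of comparison sequences. Here $\mathring J_{1:N}$ is a minorant of a weighted sum of the $J_k$, and the iterates are compared to the worst member of the set. Thus (1.3) does not bound (1.2). The discrepancy $c_N$ and the prediction error $e_N$ depend on the iterates. The latter is estimated in [6, Theorem 3.2] under a condition that, for a constant step length $\tau$, constant weights, and a factor $\gamma$ of strong convexity, reads
$$
\|W_k\|^2<1+\gamma\tau. \tag{1.4}
$$
The later extensions to nonconvex problems and inexact gradients [7, 12] retain the form (1.3).

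In Section 2 we modify POPD$_2$ and bound the regret (1.2) itself, against every comparison sequence and without $c_N$. In Section 3 we bound the prediction error without any condition like (1.4). We also show that strong convexity of single frames can be replaced by observability over several frames. In Section 4 we prove the corresponding lower bounds.

To state the main consequence, suppose that products of $t$ consecutive operators $W_k$ have norm at most $\omega_t$, where $\omega$ is non-decreasing and submultiplicative. Let the comparison sequences have frames of norm at most $R$, and residuals of root mean square at most $\delta\le R$. Let $\operatorname{Lip}(G_k)\|K_k\|\le\ell$ and $\operatorname{Lip}(\nabla E_k)\le L$. By Theorems 3.6 and 4.2, the minimax regret of deterministic methods with $m$ steps per frame is, up to absolute constants,
$$
N(\ell\varepsilon+L\varepsilon^2),\quad\text{where}\quad
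\varepsilon=\frac{R}{m+1}\Bigl(\sum_{t=0}^{n-1}\omega_t^{-2}\Bigr)^{-1/2}
\quad\text{and}\quad n=\min\{N,\lceil R/\delta\rceil\}. \tag{1.5}
$$
For $\delta=L=0$ this gives the following orders, in units of $\ell R/m$.

| Growth $\omega_t$ | Minimax regret |
|---|---|
| bounded | $\sqrt N$ |
| $(1+t)^a$ with $0<a<1/2$ | $N^{1/2+a}$ |
| $(1+t)^{1/2}$ | $N/\sqrt{\log N}$ |
| $(1+t)^a$ with $a>1/2$ | $N$ |

Several of our tools are classical. The steps within a frame combine Nesterov's smoothing [17] with accelerated forward-backward splitting [3, 18]. The step length operators follow the recursion of the Kalman filter [13]. For quadratic losses, worst-case guarantees for such recursions are known in $H^\infty$ filtering [10] and, with identity dynamics, in online regression [14]. For linear losses, trade-offs between a quadratic penalty on the comparison sequence and the diagonal of a kernel appear in [11]. The series $\sum_t\omega_t^{-2}$ occurs in the study of orbits of linear operators [15], and the order $\sqrt N/m$ in offline finite-sum optimisation [20]. Our lower bounds build on the resisting oracle of Nemirovsky [16] and the recentred quadratics of [1].

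### Notation

Hilbert spaces are real, and $x^{1:N}:=(x^1,\dots,x^N)$. For a bounded self-adjoint $M\ge0$ we set $\|x\|_M^2:=\langle Mx,x\rangle$. We call $M$ *positive definite* if it also has a bounded inverse. Scalars and bounded functions are identified with the corresponding multiplication operators. We write $F^*$ for the Fenchel conjugate and $\operatorname{prox}_F:=(\mathrm{Id}+\partial F)^{-1}$. In upper bounds we only consider comparison sequences with $J_k(\bar x^k)<\infty$.

## 2 A primal-dual method with operator step lengths

Algorithm 1 differs from POPD$_2$ in three respects. The dual step comes first, as in the proximal dual predictor of [19]. Several steps per frame are allowed. Most importantly, the point $z^k$ passed to the predictor need not be the reconstruction $x^k$. It moves away from the prediction by different amounts in different directions, as determined by an operator $\Sigma_k$. The proximal maps keep scalar step lengths.

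We set $\theta_0:=0$ and let $\theta_i\ge1$ solve $\theta_i^2-\theta_i=\theta_{i-1}^2$. Then $\theta_m\ge(m+1)/2$ and $\sum_{i=1}^m\theta_i=\theta_m^2$ for $m\ge1$.

**Algorithm 1.** For $k=1,2,\dots$, writing $m=m_k$:

1. *Prediction.* From earlier frames, form $\breve x^k\in X_k$, $\breve y^k\in Y_k$, and a positive definite $\breve\Sigma_k$ on $X_k$.
2. *Primal-dual steps.* Set $x_0:=q_0:=\breve x^k$. For $i=1,\dots,m$, compute
$$
\begin{aligned}
p_i&:=x_{i-1}+\theta_i^{-1}(q_{i-1}-x_{i-1}),\\
y_i&:=\operatorname{prox}_{\sigma_kG_k^*}(\breve y^k+\sigma_kK_kp_i),\\
x_i&:=\operatorname{prox}_{\tau_kF_k}\bigl(p_i-\tau_k\nabla E_k(p_i)-\tau_kK_k^*y_i\bigr),\\
q_i&:=q_{i-1}+\theta_i(x_i-p_i).
\end{aligned}
$$
3. *Output.* Report $x^k:=x_m$.
4. *State update.* Set $\Sigma_k:=(\breve\Sigma_k^{-1}+\Gamma_k)^{-1}$ and
$$
z^k:=\breve x^k+\Sigma_k\sum_{i=1}^m\frac{\theta_i}{\theta_m^2}\Bigl(\frac{x_i-p_i}{\tau_k}+\Gamma_{F_k}(x_i-\breve x^k)+\Gamma_{E_k}(p_i-\breve x^k)\Bigr). \tag{2.1}
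$$

The curvature operators $\Gamma_{F_k}$, $\Gamma_{E_k}$, and $\Gamma_k$ are introduced next. If they vanish and $m=1$, then (2.1) reads $z^k=\breve x^k+\tau_k^{-1}\Sigma_k(x^k-\breve x^k)$.

### 2.1 Assumptions and parameters

**Assumption 2.1.** For all $k\ge1$, on Hilbert spaces $X_k$ and $Y_k$:

(i) $F_k$ and $G_k$ are convex, proper, and lower semicontinuous, and $G_k^*$ is strongly convex with factor $\rho_k\ge0$. The function $E_k:X_k\to\mathbb R$ is convex with an $L_k$-Lipschitz gradient. The linear operator $K_k:X_k\to Y_k$ satisfies $\|K_k\|\le\kappa_k$ for some $\kappa_k>0$.

(ii) $F_k-\frac12\|\cdot\|^2_{\Gamma_{F_k}}$ and $E_k-\frac12\|\cdot\|^2_{\Gamma_{E_k}}$ are convex for some bounded self-adjoint $\Gamma_{F_k},\Gamma_{E_k}\ge0$, possibly zero. We set $\Gamma_k:=\Gamma_{F_k}+\Gamma_{E_k}$.

(iii) The parameters $m_k\ge1$ and $\tau_k,\sigma_k>0$ satisfy
$$
\tau_kL_k+\frac{\tau_k\sigma_k\kappa_k^2}{1+\sigma_k\rho_k}\le1
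\quad\text{and}\quad
\|\breve\Sigma_k\|\le\tau_k\theta_{m_k}^2. \tag{2.2}
$$

**Example 2.2 (Standard parameters).** Let $G_k$ be $\alpha_k$-Lipschitz, and set $\ell_k:=\alpha_k\kappa_k$. If $s_k\ge\|\breve\Sigma_k\|$ and $8L_ks_k\le(m_k+1)^2$, then (2.2) holds for
$$
\tau_k=\frac{4s_k}{(m_k+1)^2}\quad\text{and}\quad\sigma_k=\frac1{2\tau_k\kappa_k^2}. \tag{2.3}
$$
We call these choices, together with $\breve y^k=0$, the *standard parameters* for $s_k$.

The Lagrangian of frame $k$ is $\mathcal L_k(x,y):=F_k(x)+E_k(x)+\langle K_kx,y\rangle-G_k^*(y)$.

### 2.2 A regret estimate for general predictors

We start with the usual estimate for accelerated forward-backward splitting [3, 18]. We include the proof because we need terms that are normally discarded.

**Lemma 2.3.** Let $F$ be convex, proper, and lower semicontinuous, and let $S$ be convex with a $\tau^{-1}$-Lipschitz gradient. Starting from $x_0=q_0$, define $p_i$ and $q_i$ as in Algorithm 1, with $x_i:=\operatorname{prox}_{\tau F}(p_i-\tau\nabla S(p_i))$. Set
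$$
g_i:=\frac{p_i-x_i}\tau,\qquad \pi_i:=\frac{\theta_i}{\theta_m^2},\qquad g:=\sum_{i=1}^m\pi_ig_i,\qquad T:=\tau\theta_m^2,
$$
as well as
$$
\begin{aligned}
D_i^F(u)&:=F(u)-F(x_i)-\langle g_i-\nabla S(p_i),u-x_i\rangle,\\
D_i^S(u)&:=S(u)-S(p_i)-\langle\nabla S(p_i),u-p_i\rangle.
\end{aligned}
$$
Then $D_i^F,D_i^S\ge0$, and $\Psi:=F+S$ satisfies, for all $u\in\operatorname{dom}F$,
$$
\Psi(x_m)+\sum_{i=1}^m\pi_i\bigl(D_i^F(u)+D_i^S(u)\bigr)\le\Psi(u)+\langle g,x_0-u\rangle-\frac T2\|g\|^2. \tag{2.4}
$$

*Proof.* Non-negativity follows from convexity, as $g_i-\nabla S(p_i)\in\partial F(x_i)$. Write $D_i:=D_i^F+D_i^S$. The descent inequality $S(x_i)\le S(p_i)+\langle\nabla S(p_i),x_i-p_i\rangle+\frac\tau2\|g_i\|^2$ rearranges as
$$
\Psi(x_i)+D_i(u)\le\Psi(u)+\langle g_i,p_i-u\rangle-\frac\tau2\|g_i\|^2. \tag{2.5}
$$
We multiply this by $\theta_i$. If $i\ge2$, we add $\theta_{i-1}^2$ times (2.5) at $u=x_{i-1}$. Since $\theta_i^2p_i=\theta_{i-1}^2x_{i-1}+\theta_iq_{i-1}$ and $q_i=q_{i-1}-\tau\theta_ig_i$, we obtain
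$$
\begin{aligned}
&\theta_i^2[\Psi(x_i)-\Psi(u)]-\theta_{i-1}^2[\Psi(x_{i-1})-\Psi(u)]+\theta_iD_i(u)\\
&\qquad\le\theta_i\langle g_i,q_{i-1}-u\rangle-\frac{\tau\theta_i^2}2\|g_i\|^2
=\frac{\|q_{i-1}-u\|^2-\|q_i-u\|^2}{2\tau},
\end{aligned}
$$
where the term with $\theta_0$ is omitted. It remains to sum over $i$, divide by $\theta_m^2$, and insert $q_m=x_0-Tg$. ∎

The negative term in (2.4) allows us to pass from a scalar step length to an operator.

**Lemma 2.4.** Under Assumption 2.1, for all $u\in X_k$ and $\bar y\in Y_k$,
$$
\mathcal L_k(x^k,\bar y)\le J_k(u)+\frac12\|u-\breve x^k\|^2_{\breve\Sigma_k^{-1}}-\frac12\|u-z^k\|^2_{\Sigma_k^{-1}}+\frac{\|\bar y-\breve y^k\|^2}{2\sigma_k}. \tag{2.6}
$$

*Proof.* We drop the index $k$, and may assume that $J(u)<\infty$. The function
$$
G^\sigma(v):=\max_y\Bigl(\langle v,y\rangle-G^*(y)-\frac1{2\sigma}\|y-\breve y\|^2\Bigr)
$$
is the conjugate of a $(\rho+\sigma^{-1})$-strongly convex function. Its gradient $v\mapsto\operatorname{prox}_{\sigma G^*}(\breve y+\sigma v)$ is therefore Lipschitz with factor $\sigma/(1+\sigma\rho)$. By (2.2), Step 2 of the algorithm is the iteration of Lemma 2.3 for $S:=E+G^\sigma\circ K$. By the definition of $G^\sigma$,
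$$
\mathcal L(\,\cdot\,,\bar y)-\frac1{2\sigma}\|\bar y-\breve y\|^2\le\Psi\le J.
$$
Assumption 2.1 (ii) gives $D_i^F(u)\ge\frac12\|u-x_i\|^2_{\Gamma_F}$ and $D_i^S(u)\ge\frac12\|u-p_i\|^2_{\Gamma_E}$. Hence (2.4) yields
$$
\Psi(x_m)\le J(u)+\tfrac12\|u-\breve x\|^2_{\breve\Sigma^{-1}}-\psi(u)
$$
for
$$
\psi(u):=\frac12\|u-\breve x\|^2_{\breve\Sigma^{-1}}+\langle g,u-\breve x\rangle+\frac T2\|g\|^2+\frac12\sum_{i=1}^m\pi_i\bigl(\|u-x_i\|^2_{\Gamma_F}+\|u-p_i\|^2_{\Gamma_E}\bigr).
$$
By (2.2) we have $\breve\Sigma^{-1}\ge T^{-1}$, so Young's inequality shows that $\psi\ge0$. Moreover, $\psi$ is quadratic with Hessian $\Sigma^{-1}$. Its minimiser $\breve x-\Sigma\nabla\psi(\breve x)$ is the point $z$ of (2.1). Thus $\psi(u)\ge\frac12\|u-z\|^2_{\Sigma^{-1}}$, and (2.6) follows. ∎

We can now state our replacement for (1.3). It holds for all primal and dual predictors.

**Theorem 2.5.** Let Assumption 2.1 hold, and define the prediction error
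$$
e_N(\bar x^{1:N}):=\frac12\sum_{k=1}^N\Bigl(\|\bar x^k-\breve x^k\|^2_{\breve\Sigma_k^{-1}}-\|\bar x^k-z^k\|^2_{\Sigma_k^{-1}}\Bigr).
$$
Then, for all $\bar x^{1:N}$ and $\bar y^{1:N}$,
$$
\sum_{k=1}^N\bigl(\mathcal L_k(x^k,\bar y^k)-J_k(\bar x^k)\bigr)\le e_N(\bar x^{1:N})+\sum_{k=1}^N\frac{\|\bar y^k-\breve y^k\|^2}{2\sigma_k}. \tag{2.7}
$$
In particular, in the setting of Example 2.2,
$$
\mathcal R_N(\bar x^{1:N})\le e_N(\bar x^{1:N})+4\sum_{k=1}^N\frac{\ell_k^2s_k}{(m_k+1)^2}. \tag{2.8}
$$

*Proof.* Summing (2.6) gives (2.7). For (2.8), take $\bar y^k\in\partial G_k(K_kx^k)$. Then $\|\bar y^k\|\le\alpha_k$ and $\mathcal L_k(x^k,\bar y^k)=J_k(x^k)$, while $\alpha_k^2/(2\sigma_k)=\tau_k\ell_k^2$ by (2.3). ∎

**Remark 2.6.** The sequence $\bar y^{1:N}$ in (2.7) need not have any temporal regularity, which is why we recover the original objective. The estimate also covers non-Lipschitz $G_k$. If $G_k$ is the indicator function of a closed convex set $C_k$, maximising over $\|\bar y^k\|\le\alpha$ bounds the regret in $F_k+E_k$ plus the constraint violation $\alpha\sum_k\operatorname{dist}(K_kx^k,C_k)$.

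## 3 Expansive pseudo-affine predictors

Let $W_k:X_k\to X_{k+1}$ be bounded and linear, and let $a_k\in X_k$. As for the *pseudo-affine* predictors of [6], these may depend on earlier iterates and need not be known in advance. We set $W_0:=0$, so that $a_1$ is an initial guess and terms with frame index $0$ are absent. For sequences $\bar x^{1:N}$ and $h^{1:N}$ we write
$$
w^k:=\bar x^k-W_{k-1}\bar x^{k-1}-a_k\quad\text{and}\quad\Delta h^k:=h^k-W_{k-1}h^{k-1}.
$$
Throughout this section, Assumption 2.1 (i) and (ii) hold, and $G_k$ is $\alpha_k$-Lipschitz.

### 3.1 Bounds on the prediction error

Choose positive definite weights $Q_k$ and damping factors $\beta_k\ge0$. We predict by
$$
\begin{gathered}
\Pi_k:=W_{k-1}\Sigma_{k-1}W_{k-1}^*+Q_k,\qquad
\breve\Sigma_k:=(\Pi_k^{-1}+\beta_k)^{-1},\\
\breve x^k:=(\mathrm{Id}-\beta_k\breve\Sigma_k)(W_{k-1}z^{k-1}+a_k).
\end{gathered} \tag{3.1}
$$
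The corresponding *prediction penalty* is
$$
\mathcal P_N(\bar x^{1:N}):=\frac12\sum_{k=1}^N\Bigl(\|w^k\|^2_{Q_k^{-1}}+\beta_k\|\bar x^k\|^2\Bigr). \tag{3.2}
$$

**Lemma 3.1.** For the predictor (3.1) we have $e_N\le\mathcal P_N$, whatever the points $z^k$. Moreover,
$$
\|x\|^2_{\breve\Sigma_k^{-1}}=\min_{h^{1:k}:\,h^k=x}\ \sum_{j=1}^k\Bigl(\|\Delta h^j\|^2_{Q_j^{-1}}+\beta_j\|h^j\|^2\Bigr)+\sum_{j=1}^{k-1}\|h^j\|^2_{\Gamma_j}, \tag{3.3}
$$
and the minimiser depends linearly on $x$.

*Proof.* For $k\ge2$ we have
$$
\|x\|^2_{\Pi_k^{-1}}=\min_h\Bigl(\|h\|^2_{\Sigma_{k-1}^{-1}}+\|x-W_{k-1}h\|^2_{Q_k^{-1}}\Bigr). \tag{3.4}
$$
Indeed, $h=\Sigma_{k-1}W_{k-1}^*\Pi_k^{-1}x$ satisfies $x-W_{k-1}h=Q_k\Pi_k^{-1}x$. It therefore solves the optimality condition and gives the stated value. Since $\Pi_1=Q_1$, induction proves (3.3) and the linearity.

Next, let $c:=W_{k-1}z^{k-1}+a_k$. The non-negative quadratic $u\mapsto\|u-c\|^2_{\Pi_k^{-1}}+\beta_k\|u\|^2$ has Hessian $2\breve\Sigma_k^{-1}$ and minimiser $\breve x^k$. It thus majorises $\|u-\breve x^k\|^2_{\breve\Sigma_k^{-1}}$. As $\bar x^k-c=W_{k-1}(\bar x^{k-1}-z^{k-1})+w^k$, (3.4) gives
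$$
\|\bar x^k-\breve x^k\|^2_{\breve\Sigma_k^{-1}}\le\|\bar x^{k-1}-z^{k-1}\|^2_{\Sigma_{k-1}^{-1}}+\|w^k\|^2_{Q_k^{-1}}+\beta_k\|\bar x^k\|^2.
$$
Summing over $k$ shows that $e_N\le\mathcal P_N$. ∎

**Theorem 3.2.** Run Algorithm 1 with the predictor (3.1) and the standard parameters for some $s_k\ge\|\breve\Sigma_k\|$ with $8L_ks_k\le(m_k+1)^2$. Then, for all $N$ and $\bar x^{1:N}$,
$$
\mathcal R_N(\bar x^{1:N})\le\mathcal P_N(\bar x^{1:N})+4\sum_{k=1}^N\frac{\ell_k^2s_k}{(m_k+1)^2}. \tag{3.5}
$$

*Proof.* Combine (2.8) with Lemma 3.1. ∎

**Remark 3.3.** In general form, (1.4) asks that $\varphi_k(1+\gamma_k\tau_k)>\varphi_{k+1}\|W_k\|^2$, where $\varphi_k$ and $\tau_k$ are the testing parameters and step lengths of [6], and frame $k$ carries the weight $\varphi_k\tau_k$. For these weighted frames, take $\Gamma_k=\varphi_k\tau_k\gamma_k$ and $\beta_k=0$. The condition then says that the scalars $\breve\Sigma_k=\varphi_k^{-1}$ solve (3.1) for some positive definite $Q_k$. It is thus the price of insisting on scalar $\breve\Sigma_k$.

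### 3.2 Predictors of prescribed growth

We now estimate $\breve\Sigma_k$ through the products $\Phi_{k,j}:=W_{k-1}\cdots W_j$, where $\Phi_{k,k}:=\mathrm{Id}$. Their norms can be exponentially smaller than the products of the norms $\|W_k\|$, for example under periodic motion.

**Assumption 3.4.** For some $1=\omega_0\le\omega_1\le\cdots$ we have $\|\Phi_{k,k-t}\|\le\omega_t$ whenever $0\le t<k$. Moreover, $m_k=m$, $\ell_k\le\ell$, and $L_k\le L$, with $\ell+L>0$. We write
$$
H(n):=\sum_{t=0}^{n-1}\omega_t^{-2}.
$$

The next lemma is a perturbed form of an averaging argument familiar from Datko's stability theorem [5].

**Lemma 3.5.** Under Assumption 3.4, for all integers $n,k\ge1$ and all $h^{1:k}$,
$$
H(n)\|h^k\|^2\le2\sum_{j=1}^k\|h^j\|^2+n^2\sum_{j=2}^k\|\Delta h^j\|^2+2\max\{n-k,0\}\|h^1\|^2. \tag{3.6}
$$

*Proof.* Let $0\le t<n$ and $i:=\max\{k-t,1\}$. We have
$$
h^k=\Phi_{k,i}h^i+\sum_{j=i+1}^k\Phi_{k,j}\Delta h^j.
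$$
The sum has at most $t$ terms, and all the operators have norm at most $\omega_t$. Therefore
$$
\omega_t^{-2}\|h^k\|^2\le2\|h^i\|^2+2t\sum_{j=2}^k\|\Delta h^j\|^2.
$$
Summing over $t$ gives (3.6). ∎

For $R>0$ and $0\le\delta\le R$, we define the comparison set
$$
\mathcal X_N(R,\delta):=\Bigl\{\bar x^{1:N}\Bigm|\max_k\|\bar x^k\|\le R,\ \sum_{k=2}^N\|w^k\|^2\le N\delta^2\Bigr\}.
$$

**Theorem 3.6.** Let Assumption 3.4 hold. Set $n:=\min\{N,\lceil R/\delta\rceil\}$, with $n=N$ if $\delta=0$, and
$$
\varepsilon:=\frac R{(m+1)\sqrt{H(n)}},\qquad
\frac1s:=\frac{8L}{(m+1)^2}+\frac{\ell\sqrt{H(n)}}{(m+1)R},\qquad
\mu:=\frac1{sH(n)}.
$$
In (3.1), take $a_1=0$, $\beta_k=2\mu$, $Q_1^{-1}=2\mu n$, and $Q_k^{-1}=\mu n^2$ for $k\ge2$. Then Algorithm 1 with the standard parameters for $s_k\equiv s$ satisfies
$$
\mathcal R_N(\bar x^{1:N})\le N(8\ell\varepsilon+32L\varepsilon^2) \tag{3.7}
$$
for all $\bar x^{1:N}\in\mathcal X_N(R,\delta)$.

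*Proof.* By (3.3) and (3.6), $\breve\Sigma_k^{-1}\ge\mu H(n)=s^{-1}$. Also $8Ls\le(m+1)^2$, so Theorem 3.2 applies. Since $n\le N$ and $n\delta\le2R$,
$$
\mathcal P_N(\bar x^{1:N})\le\frac\mu2\bigl(2nR^2+n^2N\delta^2+2NR^2\bigr)\le4\mu NR^2=N(4\ell\varepsilon+32L\varepsilon^2).
$$
The last term of (3.5) is at most $4N\ell^2s/(m+1)^2\le4N\ell\varepsilon$. ∎

The next example shows that the restriction (1.4) reflects an actual instability of POPD$_2$.

**Example 3.7.** Two cells of unequal size exchange their contents, and we measure a single difference. On $\mathbb R^2$, let
$$
W_k\equiv W=\begin{pmatrix}0&2\\1/2&0\end{pmatrix},\qquad
\hat x=\begin{pmatrix}2\\1\end{pmatrix},\qquad
b=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix},\qquad
E_k(x)=\frac12\langle b,x-\hat x\rangle^2,
$$
with $F_k$, $G_k$, $K_k$, and $a_k$ zero. We have $W^2=\mathrm{Id}$ and $W\hat x=\hat x$. Thus $\bar x^k\equiv\hat x$ is predicted exactly and minimises every frame.

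With this predictor, POPD$_2$ iterates $x^k=\breve x^k-\tau_k\nabla E_k(\breve x^k)$ and $\breve x^{k+1}=Wx^k$. Let $\breve x^1=0$ and $0<\tau_k\le\bar\tau<1$. Set $A_k:=\langle b,\hat x-\breve x^k\rangle$ and $B_k:=\langle b,W(\hat x-\breve x^k)\rangle$. As $\langle b,Wb\rangle=-5/4$,
$$
A_{k+1}=B_k+\tfrac54\tau_kA_k,\qquad B_{k+1}=(1-\tau_k)A_k,\qquad A_1=B_1=2^{-1/2}.
$$
Both sequences stay positive, and their sum increases. Hence $B_k+B_{k+1}\ge\sqrt2(1-\bar\tau)$. Since $J_k(x^k)=B_{k+1}^2/2$, the regret is at least $\lfloor N/2\rfloor(1-\bar\tau)^2/2$. For constant $\tau_k=\tau$ it grows exponentially, because the characteristic polynomial of the recursion takes the value $-\tau/4$ at $1$.

In contrast, Theorem 3.6 applies with $m=L=1$, $\ell=\delta=0$, $R^2=5$, and $H(N)\ge N/4$. It bounds the regret of Algorithm 1 by $160$ for every horizon $N$.

### 3.3 Observability in place of strong convexity

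With undersampled data, no single frame is strongly convex. Motion or a changing sampling pattern may nevertheless reveal the whole image over time. We express this by a form of uniform detectability [2]: for some $\gamma,c>0$, all $k$, and all $h^{1:k}$,
$$
\gamma\sum_{j=1}^k\|h^j\|^2\le\sum_{j=1}^{k-1}\|h^j\|^2_{\Gamma_j}+c\sum_{j=1}^k\|\Delta h^j\|^2. \tag{3.8}
$$

**Example 3.8.** Suppose that the $W_k$ and $\Gamma_k$ are uniformly bounded and that, for some $p\ge1$ and $\gamma_0>0$,
$$
\sum_{t=0}^{p-1}\Phi_{j+t,j}^*\Gamma_{j+t}\Phi_{j+t,j}\ge\gamma_0\quad\text{for all }j.
$$
Then (3.8) holds. Indeed, for $t\le p$, the difference $h^{j+t}-\Phi_{j+t,j}h^j$ is a uniformly bounded linear function of $\Delta h^{j+1},\dots,\Delta h^{j+t}$. Hence first $\|h^j\|^2$, and then $\|h^{j+p}\|^2$, is bounded by a fixed multiple of $\sum_{t=0}^{p-1}(\|h^{j+t}\|^2_{\Gamma_{j+t}}+\|\Delta h^{j+t+1}\|^2)$. We sum the latter bound over $j\le k-p$, and bound $h^j$ for $j\le p$ directly in terms of $\Delta h^1,\dots,\Delta h^j$.

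**Corollary 3.9.** Let Assumption 3.4 and (3.8) hold. Take integers $1\le n_0\le n$ with $\gamma(m+1)^2H(n_0)\ge16L$, and set $n_k:=\min\{n,\max\{k,n_0\}\}$. Use $\beta_k=0$, $Q_1^{-1}=c+\gamma n_0$, $Q_k^{-1}=c+\gamma n^2/2$ for $k\ge2$, and the standard parameters for $s_k=2/(\gamma H(n_k))$. Then every comparison sequence satisfies
$$
\mathcal R_N(\bar x^{1:N})\le\frac{c+\gamma n_0}2\|w^1\|^2+\frac{2c+\gamma n^2}4\sum_{k=2}^N\|w^k\|^2+\frac{8\ell^2}{\gamma(m+1)^2}\sum_{k=1}^N\frac1{H(n_k)}.
$$

*Proof.* We insert (3.8) into (3.3), and apply (3.6) with $n_k$ in place of $n$. As $n_k\le n$ and $n_k-k\le n_0$, we get $\breve\Sigma_k^{-1}\ge\gamma H(n_k)/2=s_k^{-1}$. The choice of $n_0$ ensures $8Ls_k\le(m+1)^2$. Now use Theorem 3.2. ∎

Suppose that $\omega$ is bounded and $\sum_{k\ge2}\|w^k\|^2\le N\delta^2$. Taking $n=\max\{n_0,\min\{N,\lceil(m\delta)^{-2/3}\rceil\}\}$ then gives the regret
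$$
O\bigl(\|w^1\|^2+N\delta^2+m^{-2}\log(eN)+N(\delta/m^2)^{2/3}\bigr).
$$
In particular, exact predictions give logarithmic regret.

### 3.4 Optical flow predictors

For general $W_k$, (3.1) requires computing with full operators. For optical flow it is pointwise. Let $X_k=L^2(\Omega)$ and $W_kx=b_k\cdot(x\circ v^k)$, where $v^k$ is a bi-Lipschitz bijection of the domain $\Omega$ and $b_k\in L^\infty(\Omega)$. The choice $b_k=1$ preserves brightness, while $b_k=|\det\nabla v^k|$ preserves mass. For a multiplication operator $f$, a change of variables gives
$$
W_kfW_k^*=j_k\cdot(f\circ v^k),\quad\text{where}\quad j_k:=b_k^2/|\det\nabla v^k|. \tag{3.9}
$$
If $Q_k$ and $\Gamma_k$ are multiplication operators, then so are $\breve\Sigma_k$ and $\Sigma_k$. Compared to POPD$_2$, the prediction step then warps one additional image per frame.

For discretised flows, one may replace $W_k\Sigma_kW_k^*$ by any diagonal majorant, as this only enlarges $Q_{k+1}$. If the matrix $W_k$ has non-negative entries and column sums at most one, Jensen's inequality gives $W_k\operatorname{diag}(f)W_k^*\le\operatorname{diag}(W_kf)$ for $f\ge0$.

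The pointwise structure also lets us measure the residuals by their path length in $L^1$.

**Corollary 3.10.** Let Assumption 3.4 hold with $W_kx=x\circ v^k$, $a_k=0$, and $R^2:=|\Omega|<\infty$. Given $0<P\le NR^2$, set $n:=\min\{N,\lceil NR^2/P\rceil\}$, and define $\varepsilon$, $s$, and $\mu$ from this $n$ as in Theorem 3.6. Then there is a pointwise predictor for which (3.7) holds for all $\bar x^{1:N}$ with values in $[0,1]$ and $\sum_{k=2}^N\|w^k\|_{L^1}\le P$.

*Proof.* Take $\Gamma_k=0$, and let $c^k$ be the truncation of $W_{k-1}z^{k-1}$ to $[0,1]$. Set $\nu_1:=\mu n$ and
$$
\nu_{k+1}:=\min\Bigl\{\mu n,\frac{\mu+\nu_k\circ v^k}{j_k}\Bigr\},\qquad
\breve\Sigma_k^{-1}:=\mu+\nu_k,\qquad
\breve x^k:=\frac{\nu_kc^k}{\mu+\nu_k}.
$$
Fix $k$. By (3.9), $\Phi_{k,k-i}\Phi_{k,k-i}^*$ is multiplication by a function $\chi_i\le\omega_i^2$, the product of $i$ factors $j_{k-1},j_{k-2},\dots$ along the flow. At a given point, we unroll the recursion until the minimum is first attained by $\mu n$, say after $t\le k-1$ steps. This gives, almost everywhere,
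$$
\mu+\nu_k=\mu\sum_{i=0}^t\chi_i^{-1}+\mu n\chi_t^{-1}\ge\mu\bigl(H(t+1)+n\omega_t^{-2}\bigr)\ge\mu H(n)=s^{-1}.
$$
We may therefore use the standard parameters for $s$.

Pointwise we have $(\mu+\nu_k)|\bar x^k-\breve x^k|^2\le\mu+\nu_k|\bar x^k-c^k|^2$. For $k=1$ this is at most $\mu+\mu n$. For $k\ge2$, the functions $\bar x^k$, $c^k$, and $W_{k-1}\bar x^{k-1}$ take values in $[0,1]$, so
$$
\nu_k|\bar x^k-c^k|^2\le\nu_k|W_{k-1}(\bar x^{k-1}-z^{k-1})|^2+2\mu n|w^k|.
$$
By a change of variables, the first term on the right integrates to at most $\|\bar x^{k-1}-z^{k-1}\|^2_{\Sigma_{k-1}^{-1}}$. Hence
$$
e_N(\bar x^{1:N})\le\tfrac\mu2(N+n)R^2+\mu nP\le3\mu NR^2.
$$
We insert this into (2.8), and finish as in Theorem 3.6. ∎

For translations on a torus, a displacement error contributes to $P$ at most its length times the total variation of the image. By contrast, the operator norm $\|W_k-\bar W_k\|$ in [6, Theorem 3.2], where $\bar W_k$ is the true translation, does not tend to zero with the displacement error on $L^2$.

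## 4 Lower bounds

By a *method with budgets $m_k$* we mean any deterministic rule of the following kind. It knows all predictors in advance. In frame $k$, it knows $F_k$, $G_k$, and all earlier frames completely. Before reporting $x^k$, it may evaluate each of $K_k$, $K_k^*$, and $\nabla E_k$ at most $m_k$ times, at arbitrary points and in any order. Algorithm 1 is such a method.

### 4.1 A hard frame

The following is a version of the resisting oracle for linear equations [16].

**Lemma 4.1.** Let $V\subset X$ be a subspace with $\dim V\ge2m+2$, and let $\dim Y\ge2m+1$. Given $\kappa,r>0$, fix $b\in Y$ with $\|b\|=\kappa r/(2\sqrt{m+1})$. Consider a deterministic procedure that returns $x\in X$ after at most $m$ evaluations each of $K$ and $K^*$. Then there are an operator $K$ of rank at most $m+1$, vanishing on $V^\perp$, and a point $h\in V$, such that
$$
\|K\|\le\kappa,\qquad\|h\|=r,\qquad Kh=b,\qquad\|Kx-b\|\ge\frac{\kappa r}{2(m+1)}.
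$$

*Proof.* We take
$$
K:=\frac\kappa2\sum_{i=1}^{m+1}\langle e_i-e_{i-1},\,\cdot\,\rangle f_i
$$
with $e_0=0$ and $f_1=b/\|b\|$. The orthonormal systems $e_1,\dots,e_{m+1}\in V$ and $f_1,\dots,f_{m+1}\in Y$ are chosen during the run. Each new $e_i$ is taken orthogonal to all points so far submitted to $K$. Each new $f_i$ is taken orthogonal to all points so far submitted to $K^*$.

After $j$ evaluations of $K^*$, we will have fixed $e_1,\dots,e_j$ and $f_1,\dots,f_{j+1}$. If $u$ is now submitted to $K$, then $\langle e_i,u\rangle=0$ for all $i>j$, so these vectors determine $Ku$. If $y$ is submitted to $K^*$, we fix $e_{j+1}$ and $f_{j+2}$. Since $\langle f_i,y\rangle=0$ for $i>j+1$, this determines $K^*y$.

At the end we regard $x$ as submitted to $K$, and fix the remaining vectors. These include $e_{m+1}$, so $\langle e_{m+1},x\rangle=0$. Each $e_i$ is subject to at most $2m+1$ orthogonality conditions, and each $f_i$ to at most $2m$, so all choices are possible.

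As $2K/\kappa$ is a difference of two partial isometries, $\|K\|\le\kappa$. The point $h:=r(m+1)^{-1/2}\sum_ie_i$ has norm $r$ and solves $Kh=b$. Finally, $\langle Kx-b,\sum_if_i\rangle=-\|b\|$, whence $\|Kx-b\|\ge\|b\|/\sqrt{m+1}$. ∎

### 4.2 Optimality for every growth rate

We now assume that $\omega_{t+t'}\le\omega_t\omega_{t'}$. This loses nothing: Assumption 3.4 remains valid if $\omega_t$ is replaced by the least product $\omega_{t_1}\cdots\omega_{t_j}$ with $t_1+\dots+t_j=t$.

**Theorem 4.2.** Let $\omega$ be non-decreasing and submultiplicative with $\omega_0=1$, and define $n$ and $\varepsilon$ as in Theorem 3.6. There is an operator $W$ on $\mathbb R^{(2m+2)N}$, with $\|W^t\|\le\omega_t$ for all $t$, such that the following holds for $W_k\equiv W$ and $a_k\equiv0$. For every method with budgets $m$, there are frames with $\ell_k\le\ell$ and $L_k\le L$, and a sequence $\bar x^{1:N}\in\mathcal X_N(R,\delta)$, such that
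$$
\mathcal R_N(\bar x^{1:N})\ge N\max\Bigl\{\frac{\ell\varepsilon}2,\frac{L\varepsilon^2}8\Bigr\}\ge\frac N{10}(\ell\varepsilon+L\varepsilon^2).
$$

*Proof.* Write points as $x=(x_0,\dots,x_{N-1})$ with blocks in $\mathbb R^{2m+2}$. With $x_N:=0$, let
$$
(Wx)_t:=\frac{\omega_{t+1}}{\omega_t}x_{t+1}. \tag{4.1}
$$
Then $\|W^j\|\le\max_t\omega_{t+j}/\omega_t\le\omega_j$.

In each frame we apply Lemma 4.1 with $V$ the zeroth block, $\kappa=1$, and $r:=R/\sqrt{H(n)}=(m+1)\varepsilon$. Call the resulting operator $A_k$ and the solution $h^k$. If $\ell\varepsilon/2\ge L\varepsilon^2/8$, we take $K_k=A_k$ and $G_k=\ell\|\cdot-b\|$. Otherwise we take $E_k=\frac L2\|A_k\cdot-b\|^2$, whose gradient costs one evaluation each of $A_k$ and $A_k^*$. All remaining terms are zero. In either case,
$$
J_k(x^k)\ge\max\{\ell\varepsilon/2,\ L\varepsilon^2/8\},
$$
while $J_k$ vanishes at every point with zeroth block $h^k$.

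The comparison sequence stores the future solutions in compressed form. Let $h^j:=0$ for $j>N$. Put $\zeta_t:=1$ if $n=N$, and $\zeta_t:=\max\{1-t/n,0\}$ otherwise. Define
$$
\bar x^k_t:=\zeta_t\omega_t^{-1}h^{k+t}.
$$
Then $J_k(\bar x^k)=0$ and $\|\bar x^k\|^2\le r^2H(n)=R^2$. For $k\ge2$ we have $w^k_t=(\zeta_t-\zeta_{t+1})\omega_t^{-1}h^{k+t}$. This vanishes if $n=N$. Otherwise $\|w^k\|\le r\sqrt{H(n)}/n=R/n\le\delta$. Thus $\bar x^{1:N}\in\mathcal X_N(R,\delta)$. ∎

Theorems 3.6 and 4.2 prove (1.5). In particular, for fixed $m$ and $R$, the minimax regret per frame tends to zero as $N\to\infty$ and $\delta\to0$ if and only if $\sum_t\omega_t^{-2}=\infty$.

### 4.3 Optimality for every predictor

We finally show that the operators $\Sigma_k$ also govern the difficulty of each individual motion model. Fix $W_k$, $a_k$, $Q_k$, $\Gamma_k$, $m_k$, and $\alpha_k,\kappa_k>0$. Let $\beta_k=0$ and $\dim Y_k\ge2m_k+1$. Define
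$$
\mathcal M_N:=\inf_{\text{methods}}\ \sup_{\text{frames}}\ \sup_{\bar x^{1:N}}\bigl(\mathcal R_N(\bar x^{1:N})-\mathcal P_N(\bar x^{1:N})\bigr),
$$
where the frames satisfy Assumption 2.1 (i) and (ii) with $E_k=0$ and $\alpha_k$-Lipschitz $G_k$. This is the least excess that an online method can guarantee over the offline minimum of $\sum_kJ_k+\mathcal P_N$.

Let $\lambda_d(\Sigma)$ be the supremum of all $\lambda>0$ such that $\|h\|^2_{\Sigma^{-1}}\le\|h\|^2/\lambda$ on some $d$-dimensional subspace, or zero if there is none. For a matrix, this is the $d$th largest eigenvalue.

**Theorem 4.3.** With $d:=2+2\sum_{k=1}^N(m_k+1)$, we have
$$
\frac18\sum_{k=1}^N\frac{\ell_k^2\lambda_d(\Sigma_k)}{(m_k+1)^2}\le\mathcal M_N\le2\sum_{k=1}^N\frac{\ell_k^2\|\Sigma_k\|}{(m_k+1)^2}.
$$

For a multiplication operator on $L^2(\Omega)$ we have $\lambda_d(\Sigma)=\|\Sigma\|$. Thus, for every optical flow of Section 3.4 with multiplication operators $Q_k$ and $\Gamma_k$, the theorem determines $\mathcal M_N$ within a factor of 16.

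*Proof of Theorem 4.3. Upper bound.* Theorem 3.2 gives the bound with $4\|\breve\Sigma_k\|$ in place of $2\|\Sigma_k\|$. For the stated form, we keep the predictor (3.1), but take the steps within each frame on the dual problem, as in [18]. Dropping $k$, let
$$
\tilde F:=F+\tfrac12\|\cdot-\breve x\|^2_{\breve\Sigma^{-1}},\qquad S(y):=\tilde F^*(-K^*y),
$$
and let $\hat x(y)$ minimise $\tilde F+\langle\,\cdot\,,K^*y\rangle$. Since $\tilde F-\frac12\|\cdot\|^2_{\Sigma^{-1}}$ is convex, $\nabla S(y)=-K\hat x(y)$ is Lipschitz with factor $\tau^{-1}:=\kappa^2\|\Sigma\|$.

We apply Lemma 2.3 to $G^*+S$, starting from zero, and call the last iterate $y$. We report $x:=\sum_i\pi_i\hat x(p_i)$, and set $z:=\hat x(y)$. As $p_1=0$, this takes $m$ evaluations each of $K$ and $K^*$.

We have $S(u)-D_i^S(u)=-\tilde F(\hat x(p_i))-\langle K\hat x(p_i),u\rangle$. Hence (2.4), with Jensen's and Young's inequalities, gives
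$$
\tilde F(x)+\langle Kx,u\rangle-G^*(u)\le-G^*(y)-S(y)+\frac{\|u\|^2}{2T}.
$$
Strong convexity and the Fenchel–Young inequality give, for every $\bar x$,
$$
-G^*(y)-S(y)\le\tilde F(\bar x)+G(K\bar x)-\tfrac12\|\bar x-z\|^2_{\Sigma^{-1}}.
$$
Taking $u\in\partial G(Kx)$ and using $F\le\tilde F$, we obtain
$$
J(x)-J(\bar x)\le\frac12\|\bar x-\breve x\|^2_{\breve\Sigma^{-1}}-\frac12\|\bar x-z\|^2_{\Sigma^{-1}}+\frac{2\ell^2\|\Sigma\|}{(m+1)^2}.
$$
We now sum over the frames and use Lemma 3.1.

*Lower bound.* Fix a method. We use frames with $F_k=\frac12\|\cdot-c^k\|^2_{\Gamma_k}$, $G_k=\alpha_k\|\cdot-b^k\|$, and $\operatorname{rank}K_k\le m_k+1$. Define the quadratic function
$$
U_k(u^{1:k}):=\mathcal P_k(u^{1:k})+\sum_{j\le k}F_j(u^j).
$$
Along with the frames, we construct a comparison sequence, which we revise at each stage.

Suppose that $\bar x^{1:k-1}$ satisfies $K_j\bar x^j=b^j$ for all $j<k$. Set $c^k:=W_{k-1}\bar x^{k-1}+a_k$ and $u:=(\bar x^{1:k-1},c^k)$, so that $U_k(u)=U_{k-1}(\bar x^{1:k-1})$, where $U_0:=0$. For $h\in X_k$, let $\mathcal Eh=h^{1:k}$ be the minimiser in (3.3) with $h^k=h$. Since $\Sigma_k^{-1}=\breve\Sigma_k^{-1}+\Gamma_k$,
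$$
U_k(u+\mathcal Eh)=U_k(u)+\langle\nabla U_k(u),\mathcal Eh\rangle+\tfrac12\|h\|^2_{\Sigma_k^{-1}}. \tag{4.2}
$$
If $\lambda_d(\Sigma_k)=0$, we take $K_k=0$ and $b^k=0$, and keep $u$ as the comparison sequence. Otherwise, let $0<\lambda<\lambda_d(\Sigma_k)$, and choose a $d$-dimensional subspace on which $\|h\|^2_{\Sigma_k^{-1}}\le\|h\|^2/\lambda$. Let $V$ consist of those $h$ in it for which
$$
\langle\nabla U_k(u),\mathcal Eh\rangle=0,\qquad\langle c^k,h\rangle=0,\qquad K_j(\mathcal Eh)^j=0\quad(j<k).
$$
These are at most $2+\sum_{j<k}(m_j+1)$ linear conditions, so $\dim V\ge2m_k+2$.

We apply Lemma 4.1 on $V$ with $\kappa=\kappa_k$ and $r:=\lambda\ell_k/(2(m_k+1))$, obtaining $b^k$, $K_k$, and $h$. The new comparison sequence is $u+\mathcal Eh$. Since $K_kc^k=0$, it satisfies $K_j\bar x^j=b^j$ for all $j\le k$. By (4.2), its penalised cost exceeds that of the previous sequence by at most $r^2/(2\lambda)$. The method pays $J_k(x^k)\ge\ell_kr/(2(m_k+1))$. Thus $\mathcal R_k-\mathcal P_k$ increases at this stage by at least
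$$
\frac{\ell_kr}{2(m_k+1)}-\frac{r^2}{2\lambda}=\frac{\ell_k^2\lambda}{8(m_k+1)^2}.
$$
Summing over $k$, and taking each $\lambda$ arbitrarily close to $\lambda_d(\Sigma_k)$, proves the claim. ∎

**Remark 4.4 (Smooth terms).** If smooth terms are admitted, we may use $E_k=\frac{L_k}2\|A_k\cdot-b^k\|^2$ in frame $k$, as in Theorem 4.2. The increase at that stage is then at least $r^2\bigl(L_k/(8(m_k+1)^2)-1/(2\lambda)\bigr)$ for arbitrary $r$. Hence no finite bound on $\mathcal R_N-\mathcal P_N$ is possible once $L_k\lambda_d(\Sigma_k)>4(m_k+1)^2$. Some restriction on $L_k$, as in Theorem 3.2, is therefore necessary.

**Remark 4.5 (Strong convexity does not move the threshold).** Take $\Gamma_k=\gamma>0$ and the predictor (4.1) with blocks in $\mathbb R^d$. Test (3.3) with the sequence whose term $h^{k-t}$ equals $\omega_t^{-1}h$ in block $t$ and vanishes elsewhere. This shows that $\lambda_d(\Sigma_k)^{-1}\le\|Q_1^{-1}\|+\gamma H(k)$. If $\sum_t\omega_t^{-2}<\infty$, then $\mathcal M_N$ grows at least linearly for fixed $\ell_k=\ell$, $m_k=m$, and $\|Q_1^{-1}\|$, however strongly the residuals $w^2,w^3,\dots$ are penalised.

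## Conclusions

Online primal-dual methods admit regret bounds for the original objective, and their predictors need not be non-expansive. What matters is the growth of the accumulated predictions, with the boundary at $\sum_t\omega_t^{-2}=\infty$, and the curvature that the frames provide jointly.

Our lower bounds concern deterministic methods in high dimension, with operators $K_k$ accessed through products. They do not exclude better rates for one fixed, known regulariser. The recursion (3.1) is inexpensive for optical flow, but not for general dense predictors, and we have not evaluated the method numerically.
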